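# One Walk Through the Stages: A Simpler Proof of the Performance Guarantee for Carbon Footprint Optimized E-Truck Transportation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the dual subgradient algorithm of Su, Lin, and Chen for the carbon footprint optimization (CFO) of an e-truck under a deadline. Their main result is that the algorithm converges at rate $O(1/\sqrt K)$, that each iteration takes time polynomial in the graph size although it solves an integer program, and that a feasible output comes with a bound on its optimality gap. We give a self-contained proof with fewer ingredients. The original proof computes distances between all pairs of charging stations at every stage, builds a second graph from them, and invokes branch and bound. We need none of these steps, because the integer program is already one shortest path problem on the stage-expanded graph. This also removes from the routing cost a factor equal to the number of charging stations. The other two guarantees follow, by classical arguments, from a single inequality that tolerates inexact subproblem solutions. Finally, an example shows that the convergence rate requires the optimal multiplier assumed in the original proof.

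## 1 Introduction

The emissions caused by an electric truck depend on where and when it charges. Su, Lin, and Chen [1] formulated the problem of choosing a path, speeds, and charging stops that minimize these emissions under deadline and battery constraints. They showed that it is NP-hard and proposed a dual subgradient algorithm. Their main result is the performance guarantee in [1, Sec. 4.3], which has three parts.

*Convergence rate.* After $K$ iterations, the best dual value is within $O(1/\sqrt K)$ of the dual optimum.

*Time complexity.* An iteration takes time polynomial in the graph size. This is the only part that uses the structure of CFO, since an iteration must optimize over exponentially many routes and sequences of stops.

*Optimality gap.* A feasible output exceeds the optimum by at most its multiplier-weighted constraint slack. In particular, it is optimal if all relaxed constraints are tight.

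We prove all three parts without using any result of [1]. Our **contributions** are as follows.

▷ We replace the two-level construction behind the complexity bound by one Bellman–Ford sweep through the stages. The routing cost per iteration falls from $O((N+1)|\mathcal V_c||\mathcal V||\mathcal E|)$ to $O((N+1)|\mathcal V||\mathcal E|)$, where $N$ is the number of stops and $\mathcal V_c$ is the set of stations.

▷ We read the convergence rate and the optimality gap off one inequality. These two arguments were already short and standard, and we claim no new idea in them. We state them for inexact minimizers, so that all three guarantees concern the same implemented algorithm.

▷ We show that the dual values converge even when no optimal multiplier exists, but that the $O(1/\sqrt K)$ rate can then fail.

## 2 Related Work

**Carbon Footprint Optimization.** The model, the stage-expanded graph, the splitting of the Lagrangian into speed and charging subproblems, and the subgradient algorithm are all due to [1]. There the stage-expanded graph is used to formulate CFO, while the integer subproblem is solved on a separate graph of stations. Su et al. [2] give a bi-criteria approximation scheme, which is a different algorithm with a different guarantee. The stage-expanded approach also appears in the journal article [3]. We have seen only its abstract, so our comparisons are with [1].

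**Shortest Paths Through Ordered Stops.** Visiting sets of nodes in a prescribed order is an old problem [4]. Solving it on stacked copies of the network is a known technique; see, e.g., Choi, Turner, and Wolf [5]. We use the standard fact that Bellman–Ford relaxation [6] succeeds once the arcs of a shortest path have been relaxed in order; see Eppstein [7]. Our contribution is to apply these ideas directly to the subproblem of [1].

**Subgradient Methods.** Tracking the squared distance to a fixed point is the classical analysis of the subgradient method [8], and [1] follows it too. Letting that point be arbitrary is familiar from online optimization [9]. The gap bound is weak duality. Nesterov [10, Example 4] gives a convex program with no optimal multiplier, and our example uses the same kind of tangency inside CFO.

## 3 Problem Formulation

### 3.1 System Model

**Roads.** The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with an origin $s$, a destination $d\ne s$ reachable from $s$, and stations $\mathcal V_c\subseteq\mathcal V$. Crossing $e$ in time $t\in[t_e^{lb},t_e^{ub}]\subset[0,\infty)$ consumes energy $c_e(t)$, where $c_e$ is convex. Regenerative braking may make $c_e$ negative, but the truck cannot gain energy by driving in a loop:

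$$\sum_{e\in C}\min_t c_e(t)\ge 0\quad\text{for every directed cycle }C. \tag{1}$$

**Charging.** The battery has capacity $B$, initial state of charge (SoC) $\beta_0$, and reserve $\alpha B$. The deadline is $T$. A decision at a stop consists of a charging time, a waiting time, an arrival SoC, and an arrival time:

$$q=(t_c,t_w,\beta,\tau)\in Q=[0,t_c^{ub}]\times[t_w^{lb},t_w^{ub}]\times[\alpha B,B]\times[0,T].$$

Each side of $Q$ has length at most $M=\max\{t_c^{ub},t_w^{ub},B,T\}$. At a station $v$ with concave charging curve $\Phi_v$, carbon intensity $\pi_v$, and efficiency $\eta$, the energy gained and the carbon footprint are

$$\phi_v(t_c,\beta)=\Phi_v(\Phi_v^{-1}(\beta)+t_c)-\beta,\qquad F_v(q)=\frac1\eta\int_0^{t_c}\pi_v(\tau+t_w+\xi)\,\frac{\partial\phi_v}{\partial t}(\xi,\beta)\,d\xi .$$

At other nodes $\phi_v=F_v=0$. We take $c_e,\phi_v,F_v$ to be continuous, so that the minima below exist.

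### 3.2 Carbon Footprint Optimization Problem

**Routes.** Let $\tilde{\mathcal V}_c=\mathcal V_c\cup\{s,d\}$. A *route* consists of stops $v_1,\dots,v_N\in\tilde{\mathcal V}_c$ and road selections $x_e^i\in\{0,1\}$ for the stages $i=1,\dots,N+1$. Put $v_0=s$ and $v_{N+1}=d$, and let $y_v^i$ be the indicator of $v=v_i$. The selections must satisfy

$$\sum_{e\in\mathrm{Out}(v)}x_e^i-\sum_{e\in\mathrm{In}(v)}x_e^i=y_v^{i-1}-y_v^i\qquad(v\in\mathcal V,\ 1\le i\le N+1). \tag{2}$$

**The Stage-Expanded Graph.** The graph $\mathcal G_s$ has a node $v^i$ for each $v\in\mathcal V$ and each stage $i$. It has a *road arc* $(u^i,v^i)$ for each $(u,v)\in\mathcal E$, and a *stop arc* $(v^i,v^{i+1})$ for each $v\in\tilde{\mathcal V}_c$ and $i\le N$.

**Time and SoC Constraints.** A *plan* $z$ is a route together with travel times $t_e^i\in[t_e^{lb},t_e^{ub}]$ and decisions $q^i=(t_c^i,t_w^i,\beta^i,\tau^i)\in Q$ for $1\le i\le N$. Its residuals at stage $i$ are

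$$
\begin{aligned}
\delta_i^\tau(z)&=\sum_e x_e^it_e^i+\tau^{i-1}+t_w^{i-1}+t_c^{i-1}-\tau^i,\\
\delta_i^\beta(z)&=\sum_e x_e^ic_e(t_e^i)+\beta^i-\beta^{i-1}-\phi_{v_{i-1}}(t_c^{i-1},\beta^{i-1}).
\end{aligned}
$$

The boundary values are $t_c^0=t_w^0=\tau^0=0$, $\beta^0=\beta_0$, $\tau^{N+1}=T$, and $\beta^{N+1}=\alpha B$. Write $\delta(z)$ for the vector of all $2N+2$ residuals and $\mathcal Z$ for the compact set of plans.

**Problem Formulation.** The CFO problem is

$$\mathrm{OPT}=\min\Big\{F(z):=\sum_{i=1}^NF_{v_i}(q^i)\ :\ z\in\mathcal Z,\ \delta(z)\le0\Big\}.$$

This is problem (10) of [1], with its boundary terms written out and the unused variables at unselected stations omitted.

### 3.3 Remark on Assumptions and Novelty

**Remark on Assumptions.** Condition (1) is implicit in [1]. We use it only to exclude cycles of negative weight, which the shortest path computations there must exclude as well. As in [1], we count a function evaluation or a one-variable convex minimization as one operation.

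**Remark on Novelty.** Table 1 shows what the new proof omits.

| Ingredient | Proof in [1] | This proof |
|---|---|---|
| Distances between all pairs of stations | At every stage | Not needed |
| Second graph, with an equivalence lemma | Needed | Not needed |
| Bellman–Ford runs on copies of $\mathcal G$ | One per station per stage | One per stage |
| Charging subproblem | Cited branch-and-bound estimate | Count of grid points |

*Table 1: Ingredients of the two complexity proofs.*

## 4 The Algorithm and Its Performance Guarantee

### 4.1 The Dual Problem

For $\lambda=(\lambda^\tau,\lambda^\beta)\ge0$, define

$$L(z,\lambda)=F(z)+\langle\lambda,\delta(z)\rangle,\qquad D(\lambda)=\min_{z\in\mathcal Z}L(z,\lambda),\qquad D^*=\sup_{\lambda\ge0}D(\lambda).$$

Every feasible $z$ has $L(z,\lambda)\le F(z)$, so $D(\lambda)\le\mathrm{OPT}$. Grouping the terms of $L$ by road and by stop gives

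$$L(z,\lambda)=D_1+\sum_{i=1}^{N+1}\sum_e x_e^i\,g_e^i(t_e^i)+\sum_{i=1}^Nh_{v_i}^i(q^i), \tag{3}$$

where $D_1=\lambda_{N+1}^\beta\alpha B-\lambda_1^\beta\beta_0-\lambda_{N+1}^\tau T$ does not depend on $z$, and

$$
\begin{aligned}
g_e^i(t)&=\lambda_i^\tau t+\lambda_i^\beta c_e(t),\\
h_v^i(q)&=F_v(q)+\lambda_{i+1}^\tau(\tau+t_w+t_c)-\lambda_i^\tau\tau+\lambda_i^\beta\beta-\lambda_{i+1}^\beta\big(\beta+\phi_v(t_c,\beta)\big).
\end{aligned}
$$

The key observation is that each summand of (3) belongs to one arc of $\mathcal G_s$, while (2) is flow conservation on $\mathcal G_s$. Roads and stops can therefore be chosen together.

### 4.2 The Dual Subgradient Algorithm

The following is the algorithm of [1], with a tolerance $\varepsilon\ge0$ added. The convergence and gap theorems of [1] concern $\varepsilon=0$.

> **Algorithm 1.** Set $\lambda[1]=0$. For $k=1,\dots,K$:
>
> 1. Find a plan $z[k]$ with $L(z[k],\lambda[k])\le D(\lambda[k])+\varepsilon$. Put $\delta[k]=\delta(z[k])$.
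> 2. If $\delta[k]=0$, return $z[k]$.
> 3. Set $\lambda[k+1]=\big(\lambda[k]+\delta[k]/\sqrt K\big)_+$, taking positive parts coordinatewise.
>
> Return the feasible $z[k]$ of least footprint, if there is one.

Since $L$ is affine in the multiplier, step 1 gives, for every $\mu$,

$$L(z[k],\mu)\le D(\lambda[k])+\varepsilon+\langle\mu-\lambda[k],\delta[k]\rangle. \tag{4}$$

The convergence rate will come from (4) at an optimal multiplier, and the optimality gap from (4) at $\mu=0$.

### 4.3 Performance Analysis

**Convergence Rate.** Let $H=\max_{z\in\mathcal Z}\|\delta(z)\|$, in the Euclidean norm. Let $\overline D_K$ be the largest value of $D(\lambda[k])$ over the iterations performed.

**Theorem 1.** *For every $\mu\ge0$,*

$$D(\mu)-\overline D_K\le\frac{\|\mu\|^2+H^2}{2\sqrt K}+\varepsilon .$$

See Appendix A.1 for the proof. Taking $\varepsilon=0$ and $\mu=\lambda^*$, an optimal multiplier, gives $D^*-\overline D_K\le C/\sqrt K$ with $C=(\|\lambda^*\|^2+H^2)/2$. This is the convergence theorem of [1], with the same constant. If $\varepsilon=0$ and no optimal multiplier exists, letting $K\to\infty$ and then taking the supremum over $\mu$ still gives $\overline D_K\to D^*$.

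**Time Complexity.** We solve each charging subproblem $\min_Q h_v^i$ on a grid of mesh $\epsilon_1\in(0,M]$. For the current multiplier, let $\omega(\epsilon_1)$ be the largest change in any $h_v^i$ when every coordinate moves by at most $\epsilon_1$. It tends to zero with $\epsilon_1$.

**Proposition 2.** *Given minimizers of the functions $g_e^i$ and $h_v^i$, an exact minimizer of $L(\cdot,\lambda)$ can be found in time $O((N+1)|\mathcal V||\mathcal E|)$. With the charging subproblems solved on the grid, step 1 has error at most $N\omega(\epsilon_1)$, and a whole iteration takes time*

$$O\Big((N+1)|\mathcal V||\mathcal E|+N|\mathcal V_c|\frac{M^4}{\epsilon_1^4}\Big).$$

See Appendix A.3 for the proof. The bound in [1] has the same second term and an extra factor $|\mathcal V_c|$ in the first. To measure accuracy in function value instead, use mesh $\epsilon_1/\Lambda$, where $\Lambda\ge1$ is a Lipschitz constant of the $h_v^i$ in the maximum norm. Each subproblem is then solved to within $\epsilon_1$, and the second term acquires a factor $\Lambda^4$. The estimate in [1], read in this sense, likewise leaves a regularity constant implicit.

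**Optimality Gap.** The multiplier that produced a feasible plan also certifies its quality.

**Theorem 3.** *If Algorithm 1 returns $z[k]$, with footprint $\mathrm{ALG}$, then*

$$\mathrm{ALG}-\mathrm{OPT}\le\varepsilon-\sum_{i=1}^{N+1}\Big(\lambda_i^\beta[k]\delta_i^\beta[k]+\lambda_i^\tau[k]\delta_i^\tau[k]\Big).$$

See Appendix A.2 for the proof, which is valid for any step sizes. The sum vanishes when $\delta[k]=0$, and we obtain the following.

**Corollary 4.** *If $\varepsilon=0$, a plan returned in step 2 is optimal.*

## 5 Discussion

**Existence of an Optimal Multiplier.** The convergence proof in [1] begins by fixing an optimal multiplier. Feasibility of the instance is not a substitute for this hypothesis.

**Proposition 5.** *There is a feasible CFO instance with one station on which Algorithm 1, with $\varepsilon=0$, has $D^*-\overline D_K\ge cK^{-1/6}$ for some $c>0$ and all $K$.*

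The instance is given in Appendix A.4. It plays no role in the proof of the guarantee.

**Finding a Feasible Plan.** Theorem 3, like its counterpart in [1], applies only when the algorithm finds a feasible plan. This restriction is to be expected, since even finding a feasible plan is NP-hard in the closely related model of [2].

## 6 Conclusion

We have proved the convergence rate, the iteration complexity, and the optimality gap of the dual subgradient algorithm for CFO. The problem-specific part of the proof reduces to one shortest path computation on the graph that already defines the problem. This removes the station-to-station construction and improves the worst-case cost of an iteration.

## A Appendix

### A.1 Proof of Theorem 1

Since $D(\mu)\le L(z[k],\mu)$, by (4) it suffices to find one $k$ with

$$\langle\mu-\lambda[k],\delta[k]\rangle\le\frac{\|\mu\|^2+H^2}{2\sqrt K}. \tag{5}$$

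If the algorithm stops in step 2, its last iteration will do. Otherwise, the nonnegative quantity $r_k=\|\lambda[k]-\mu\|^2$ starts at $\|\mu\|^2$, so some $k\le K$ has $r_k-r_{k+1}\le\|\mu\|^2/K$. Taking positive parts moves no coordinate farther from $\mu\ge0$. Hence

$$\frac{\|\mu\|^2}{K}\ \ge\ r_k-\Big\|\lambda[k]+\frac{\delta[k]}{\sqrt K}-\mu\Big\|^2\ \ge\ \frac{2}{\sqrt K}\langle\mu-\lambda[k],\delta[k]\rangle-\frac{H^2}{K},$$

which is (5). ∎

### A.2 Proof of Theorem 3

Put $\mu=0$ in (4), and use $L(z[k],0)=\mathrm{ALG}$ and $D(\lambda[k])\le\mathrm{OPT}$. ∎

### A.3 Proof of Proposition 2

Give the stage-$i$ copy of road $e$ the weight $\min g_e^i$, and give the stop arc $(v^i,v^{i+1})$ the weight $\min h_v^i$. A route selects road arcs through $x$ and stop arcs through $y$. The summands of (3) share no continuous variables. So a route of least total weight, equipped with the minimizers on its arcs, minimizes $L$.

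*A shortest path is a least-weight route.* A simple $s^1$–$d^{N+1}$ path passes from each stage to the next exactly once, so it is a route. Conversely, (2) says that the arcs of a route form a unit flow from $s^1$ to $d^{N+1}$, so deleting cycles from them leaves such a path. Every cycle lies within one stage $i$. Its weight is nonnegative by (1), since $g_e^i\ge\lambda_i^\beta\min c_e$. Deleting cycles therefore never increases the weight.

*One sweep finds a shortest path.* Start with labels $\ell(s^1)=0$ and $\ell=\infty$ elsewhere. To relax an arc $(a,b)$ of weight $w$ is to replace $\ell(b)$ by $\min\{\ell(b),\ell(a)+w\}$. For $i=1,\dots,N+1$, make $|\mathcal V|-1$ passes relaxing all road arcs of stage $i$, and then relax the stop arcs leaving that stage. This takes $O((N+1)|\mathcal V||\mathcal E|)$ operations.

A simple path has at most $|\mathcal V|-1$ road arcs in each stage, so its arcs occur in order among the relaxations. The final label of $d^{N+1}$ is thus at most the weight of every simple $s^1$–$d^{N+1}$ path. That label is also the weight of a walk, which we record by creating one back pointer per successful relaxation. Erasing the cycles of this walk yields a shortest path within the same time bound.

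*Computing the weights.* The road weights are $(N+1)|\mathcal E|$ one-variable convex minimizations. At a stop that is not a station, $h_v^i$ is linear and is minimized at a corner of $Q$. For each of the $N|\mathcal V_c|$ station arcs, cut every side of $Q$ into $\lceil M/\epsilon_1\rceil$ equal parts and take the best of the $O(M^4/\epsilon_1^4)$ grid points. This overestimates the arc weight by at most $\omega(\epsilon_1)$. Every route has $N$ stop arcs, so the resulting plan has $L\le D(\lambda)+N\omega(\epsilon_1)$. Evaluating the plan and updating the multiplier take $O((N+1)|\mathcal E|)$ further operations. ∎

### A.4 Proof of Proposition 5

Take the path $s\to v\to d$ with $\mathcal V_c=\{v\}$ and $N=1$. The first road takes time $t\in[1,2]$ and energy $1+(2-t)^4$. The second takes time $1$ and energy $1$. Let

$$B=\beta_0=\eta=t_c^{ub}=1,\quad \alpha=t_w^{lb}=t_w^{ub}=0,\quad T=4,\quad \Phi_v(t)=\min\{t,1\},\quad \pi_v(\tau)=\tau .$$

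*The dual optimum.* Every plan satisfies

$$P:=\delta_1^\beta+\delta_2^\beta=(2-t)^4+1-\phi_{v_1}(t_c^1,\beta^1)\ge0 .$$

If $P=0$, then $t=2$ and the truck charges from empty to full at $v$. In that case $F+\delta_1^\tau=(\tau^1+\tfrac12)+(2-\tau^1)=\tfrac52$. The multipliers $\lambda^\tau=(1,0)$ and $\lambda^\beta=(m,m)$ give $L=F+\delta_1^\tau+mP$. By compactness and continuity, the minimum of this function tends to $\tfrac52$ as $m\to\infty$. Thus $D^*\ge\tfrac52$.

*The iterates.* For $u\in[0,1]$, consider the plan with $v_1=v$, $t=\tau^1=2-u$, $\beta^1=0$, and $t_c^1=1$. It has

$$F=\tfrac52-u,\qquad\delta^\tau=(0,-u),\qquad\delta^\beta=(u^4,0).$$

At $u=0$ it is feasible. For every $u$ it shows that $D(\lambda)\le\tfrac52-u+\lambda_1^\beta u^4$.

Each iteration raises $\lambda_1^\beta$ by at most $H/\sqrt K$, so $\lambda_1^\beta[k]\le H\sqrt K$ throughout. The case $u=1$ shows that $H\ge1$, so we may choose $u=(2H\sqrt K)^{-1/3}$. Then $\overline D_K\le\tfrac52-\tfrac u2$, and therefore

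$$D^*-\overline D_K\ge\tfrac12(2H)^{-1/3}K^{-1/6}.\qquad ∎$$
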